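# Why Adaptive Sampling and Shrinkage Work Together in Streaming Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive priority sampling keeps $m$ edges from a stream of $N$ edges and raises the weight of a stored edge whenever it is found in a triangle. The weights determine the sample, and the sample determines the weights. We ask what this feedback does to the reservoir, and answer the question for randomly ordered, triangle-rich graphs with finitely many edge types, including stochastic block models. The reservoir nearly freezes. For large fixed $S=N/m$ and $N\to\infty$, only $m(\log^* S+O(1))$ edges are ever admitted, against $m(1+\log S)$ under uniform sampling. Freezing has opposite effects on the two estimators of local triangle counts proposed with the algorithm. On the sampled edges, it multiplies the mean squared relative error of the inverse probability estimator by $(\log S)^{1+o(1)}$, and it divides that of the James–Stein estimator by $(\log S)^{1+o(1)}$. Under uniform sampling, the latter error tends to $0.233\ldots$. We also show that a one-line change to the count update gives vanishing relative error under either sampling rule.

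## 1 Introduction

Many networks are observed as streams of edges that are too large to store. Their higher-order structure, such as the number of triangles on each edge, must then be estimated from a small reservoir. Ahmed and Duffield [1] proposed two techniques for this task. *Adaptive priority sampling* (APS) lets a stored edge gain weight as triangles form around it. *Shrinkage estimation* combines the inverse probability estimate of its triangle count with that weight.

Their ablation study shows that the two techniques interact. Consider the four graphs in [1] with the most triangles per edge. Relative to weights fixed on arrival, adaptive weights *increase* the mean squared error of the inverse probability estimator by factors of 2.3 to 5.1. They *decrease* that of the shrinkage estimator by factors of 2.2 to 7.4 [1, Tables 2 and 4]. Unbiasedness theorems cannot explain this, since they hold whatever values the sampling probabilities take. We therefore ask: *which edges does the adaptive reservoir end up holding, and why should they suit one estimator and not the other?*

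**Contributions.** We determine the number of edges admitted by APS up to an additive $O(m)$, and find that it is governed by the iterated logarithm (Theorem 1). We show that the shrinkage estimator acts as a ratio estimator, accurate on edges that arrive early and whose sampling probabilities then stay nearly constant (Theorem 2). A frozen reservoir consists mostly of such edges. This yields the two-sided error bounds of Theorem 3, summarized in Table 1. Finally, we give an estimator that removes the remaining error (Theorem 4). All proofs are in Appendix A.

**Table 1.** Behavior as $N\to\infty$ and then $S\to\infty$. Errors are mean squared relative errors on the sampled edges.

| | Uniform | APS |
|---|---|---|
| Admitted edges, divided by $m$ | $1+\log S$ | $\log^*S+O(1)$ |
| Share of the sample from the second half of the stream | $1/2$ | $(\log S)^{-1+o(1)}$ |
| Error of the inverse probability estimator | $(2/7+o(1))S^2$ | $S^2(\log S)^{1+o(1)}$ |
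| Error of the shrinkage estimator | $0.233\ldots$ | $(\log S)^{-1+o(1)}$ |
| Error of the conditional estimator | $0$ | $0$ |

## 2 The Adaptive Reservoir

### 2.1 Notation and Problem Definition

Consider a sequence of simple graphs with edge sets $K$ of size $N\to\infty$. For an edge $e$, let $\Gamma_e$ be the set of ordered pairs of edges $(g,h)$ that form a triangle with $e$. The local triangle count is $n_e=|\Gamma_e|/2$. We assume that $K$ splits into a fixed number of *types* $K_1,\dots,K_k$ with the following properties.

1. $|K_i|/N\to\pi_i>0$.
2. For some $d$ with $d/\log N\to\infty$ and constants $\gamma_{ijl}\ge0$, uniformly in $e\in K_i$,
$$|\Gamma_e\cap(K_j\times K_l)|=(2\gamma_{ijl}+o(1))\,d .$$
3. $\kappa:=\min_i\sum_l\gamma_{iil}>0$.

Put $\gamma_i=\sum_{j,l}\gamma_{ijl}$, so that $n_e=(\gamma_i+o(1))d$. By double counting, $\pi_i\gamma_{ijl}$ is symmetric in its three indices. The algorithm does not know the types.

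The case $k=1$ covers all graphs whose edges each lie in $(1+o(1))d$ triangles. The model also includes stochastic block models on $v$ vertices with fixed block proportions and edge probabilities $qB_{ab}$, where $B$ is a fixed matrix with positive entries and $vq^2/\log v\to\infty$. There the types are the unordered pairs of blocks, and the assumptions hold almost surely by the Chernoff bound.

Fix $S>2$ and let $m=\lfloor N/S\rfloor$. As in the experiments of [1], the edges arrive in uniformly random order. We generate this order from independent arrival times $\sigma_e$, uniform on $[0,S]$. One unit of time thus brings about $m$ edges.

Positive constants $c,C,S_0$, and those in $O(\cdot)$, depend only on $(\pi,\gamma)$. From now on, $o(1)$ means convergence to zero in probability as $N\to\infty$ with $S$ fixed, and "w.h.p." refers to the same limit. Logarithms are natural, and $\log^*S$ is the number of applications of $\log$ needed to bring $S$ to at most $1$. We write
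$$X\doteq Y\quad\text{if}\quad(\log\log S)^{-C}\le X/Y\le(\log\log S)^{C}.$$

### 2.2 Algorithm Description and Key Intuition

We recall APS for triangles [1, Algorithm 1]. An arriving edge $e$ receives a constant weight $w_e=\phi>0$ and an independent variable $u_e$, uniform on $(0,1)$. It is then processed as follows.

1. Each triangle formed by $e$ and two stored edges is *detected*, and adds $1$ to the weights of its three edges.
2. The edge $e$ joins the reservoir. If there are now $m+1$ edges, the edge $g$ of least rank $w_g/u_g$ is discarded.
3. The threshold $z^*$, initially $0$, is set to the largest rank discarded so far.

An edge is *admitted* if it is not discarded on its own arrival. Its sampling probability at time $s$ is
$$p_e(s)=\min\Big\{1,\ \min_{\sigma_e\le r\le s}w_e(r)/z^*(r)\Big\},\tag{1}$$
where division by zero gives $\infty$. We denote the final reservoir by $\hat K$.

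Our baseline is *uniform sampling*. It uses ranks $1/u_e$ and probabilities $\min\{1,1/z^*\}$, and maintains the same counters $w_e$ for estimation only.

The following heuristic suggests what to expect. An arriving edge needs two stored partners to gain a unit of weight, while a stored edge needs only one. In units of $d/S^2$, weights therefore start at order $1$ and grow linearly with age. Let $\zeta(s)$ be the threshold in these units. An edge admitted at time $t$ has $u_e$ of order $1/\zeta(t)$, so it is safe until $\zeta(s)/s$ reaches about $\zeta(t)$. Meanwhile, admissions occur at rate about $1/\zeta(s)$, and they must fit into the reservoir. This forces $\zeta(s)$ to be roughly $s\log s$. A generation of edges admitted at time $t$ thus lasts until a time roughly exponential in $t$.

### 2.3 Freezing of the Reservoir

**Theorem 1 (Iterated Logarithm Law).** *For every fixed $S\ge S_0$, APS has the following properties w.h.p.*

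(I) *The number $A$ of admitted edges satisfies $|A/m-\log^*S|\le C$.*

(II) *The fraction of $\hat K$ that arrived in the second half of the stream is $\doteq 1/\log S$.*

(III) *The final threshold satisfies $z^*\doteq d\log S/S$.*

The heuristic above ignores competition between types. A type that loses space in the reservoir also gains weight more slowly, and so may lose more space. The proof controls this through *mutual support*: any set of stored edges of one type generates weight for its own members (Lemma 3).

## 3 Shrinkage Estimation on a Frozen Reservoir

### 3.1 The Estimators

Fix $e\in\hat K$, and number the detected triangles $J$ containing $e$ in order of detection. Let $P_J$ be the product of the probabilities of the two stored edges of $J$ just before its detection. Let $q_J$ be the probability of $e$ at that moment, with $q_J=1$ if $e$ is the arriving edge. The count, variance and covariance estimates of [1, Algorithms 1 and 2] are
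$$\hat n_e=\sum_J\frac1{P_J},\qquad V_e=\sum_J\frac{1-P_J}{P_J^2}+2\sum_{J<L}\frac{1-q_J}{P_JP_L},$$
$$D_e=\sum_J\Big(\frac1{P_J}-1\Big)+\sum_{J<L}(1-q_J)\Big(\frac1{P_J}+\frac1{P_L}\Big).$$
The shrinkage estimator of [1, Section 3.1] is
$$\eta_e=\hat n_e-\min\Big\{1,\frac{V_e-D_e}{(\hat n_e-w_e)^2}\Big\}(\hat n_e-w_e).$$
These quantities are reported for the sampled edges. We accordingly measure an estimator $X$ by
$$\mathcal E(X)=\frac1m\sum_{e\in\hat K}\Big(\frac{X_e}{n_e}-1\Big)^2.$$

### 3.2 Shrinkage as Ratio Estimation

By time $S\sqrt y$, about a fraction $y$ of the pairs in $\Gamma_e$ have arrived. For $y\in[0,1]$, put $\xi_e(y)=1/p_e(S\sqrt y)$ if $S\sqrt y\ge\sigma_e$, and $\xi_e(y)=1$ otherwise. For a positive nondecreasing function $\xi$, define
$$\Psi(\xi)=\frac{\int_0^1 2y\,\xi(y)\,dy}{\int_0^1\xi(y)\,dy}\in[1,2].$$

**Theorem 2 (Limiting Form of the Estimators).** *Fix $S\ge S_0$. Under either sampling rule, uniformly over $e\in\hat K$:*

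(I) $\hat n_e/n_e=\int_0^1\xi_e(y)\,dy+o(1)$.

(II) $\eta_e/n_e=\Psi(\xi_e)+O(1/S)$ *w.h.p.*

Thus $\hat n_e$ depends on the size of $\xi_e$, while $\eta_e$ depends essentially only on its shape. The shrinkage estimator overshoots by a factor between $1$ and $2$, and the factor is near $1$ when $\xi_e$ is nearly constant on most of $[0,1]$.

**Theorem 3 (Opposite Effects of Adaptivity).**

(I) *Under uniform sampling, $\mathcal E(\hat n)/S^2$ and $\mathcal E(\eta)$ converge in probability, as $N\to\infty$ and then $S\to\infty$, to*
$$\frac27\qquad\text{and}\qquad\int_0^1\Big(\frac65\cdot\frac{1-\tau^5}{1-\tau^3}-1\Big)^2d\tau=0.233\ldots$$

(II) *Under APS, for every fixed $S\ge S_0$, w.h.p.*
$$\mathcal E(\hat n)\doteq S^2\log S\qquad\text{and}\qquad\mathcal E(\eta)\doteq\frac1{\log S}.$$

### 3.3 Conditional Estimation

The factor $1/q_J$ in $\hat n_e$ compensates for the outcomes in which $e$ has been discarded. It is unnecessary when estimating the count of an edge known to be in the sample. Dropping it gives the *conditional estimator*
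$$\tilde n_e=\sum_J q_J/P_J,$$
which needs no variance or covariance counters.

**Theorem 4 (Consistency of Conditional Estimation).** *For every fixed $S>2$, under either sampling rule, $\max_{e\in\hat K}|\tilde n_e/n_e-1|=o(1)$.*

## 4 Discussion

In our model, the benefit of shrinkage is that it cancels most of an edge's own inverse probability. Adaptivity improves this cancellation by retaining early edges. It also makes late admissions rarer, which inflates the inverse probabilities of the late edges that do enter.

The agreement with the experiments of [1] is qualitative. Their ablation uses absolute error, $S=5$, and a baseline with weights fixed on arrival. On their three graphs with the fewest triangles per edge, adaptivity improves both estimators. Our assumptions exclude graphs with many triangle-poor edges or heavy-tailed triangle counts. We also take $N\to\infty$ first, and make no claim for sampling fractions that are polynomially small in $N$.

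## 5 Related Work

The related work falls into three areas.

*Weighted Reservoir Sampling.* The logarithmic admission count of uniform reservoir sampling is classical [13]. Priority sampling [7] was extended to weights computed from the sampled graph in [2], and to learned weights and deletions in [14]. Weights that increase after admission appear in [8, 3, 1]. These are the closest works to ours. They establish unbiasedness, in some cases with variance estimators, and compare accuracy experimentally. To our knowledge, none determines the turnover, threshold or error produced by the feedback. The idea behind $\tilde n_e$, that observations made while an item is held need no correction for its own selection, goes back at least to sample-and-hold [9].

*Triangle Counting in Streams.* Variance bounds are known for uniform reservoirs [6], and predictions of heavy edges have been used to improve such samplers [5]. Space bounds for the global count in random order are given in [12, 10]. In these algorithms, the sampling priority of a stored edge is not reinforced by the sample.

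*Limits of Random Processes.* Our first step follows the usual fluid limit strategy of concentration followed by Gronwall's inequality [11, 15]. Since edge ages matter here, the limit is an integral equation, and most of the work lies in its long-time analysis. The function $\log^*$ also arises, by a different mechanism, in leader election by records [4].

## Broader Impact

This work is theoretical. It shows that an adaptive sample can strongly underrepresent recent interactions even when the stream has no trend, which matters when the stored edges are reused for other analyses.

## References

[1] N. K. Ahmed and N. Duffield. Adaptive shrinkage estimation for streaming graphs. *NeurIPS*, 2020. arXiv:1908.01087.

[2] N. K. Ahmed, N. Duffield, T. Willke, and R. A. Rossi. On sampling from massive graph streams. *PVLDB*, 2017.

[3] N. K. Ahmed, N. Duffield, and L. Xia. Sampling for approximate bipartite network projection. *IJCAI*, 2018.

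[4] G. Alsmeyer, Z. Kabluchko, and A. Marynych. A leader-election procedure using records. *Annals of Probability*, 2017.

[5] C. Boldrin and F. Vandin. Fast and accurate triangle counting in graph streams using predictions. arXiv:2409.15205, 2024.

[6] L. De Stefani, A. Epasto, M. Riondato, and E. Upfal. TRIÈST: Counting local and global triangles in fully-dynamic streams with fixed memory size. *ACM TKDD*, 2017.

[7] N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *JACM*, 2007.

[8] N. Duffield, Y. Xu, L. Xia, N. K. Ahmed, and M. Yu. Stream aggregation through order sampling. *CIKM*, 2017.

[9] C. Estan and G. Varghese. New directions in traffic measurement and accounting. *SIGCOMM*, 2002.

[10] A. Etgar, A. Gilbert, Q. C. Liu, and A. McGregor. Scalable triangle counting: The threshold algorithm. arXiv:2609.15848, 2026.

[11] T. G. Kurtz. Solutions of ordinary differential equations as limits of pure jump Markov processes. *Journal of Applied Probability*, 1970.

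[12] A. McGregor and S. Vorotnikova. Triangle and four cycle counting in the data stream model. *PODS*, 2020.

[13] J. S. Vitter. Random sampling with a reservoir. *ACM TOMS*, 1985.

[14] K. Wang, C. Long, D. Yan, J. Zhang, and H. V. Jagadish. Reinforcement learning enhanced weighted sampling for accurate subgraph counting on fully dynamic graph streams. arXiv:2211.06793, 2022.

[15] N. C. Wormald. Differential equations for random processes and random graphs. *Annals of Applied Probability*, 1995.

## A Theorem Proofs

We first define a continuous version of APS driven by an arbitrary threshold. We show that the algorithm follows the version driven by its own threshold. We then analyze every threshold that respects the size of the reservoir. Constants $C_S$ may depend on $S$.

### A.1 Flows

A *threshold function* is a nondecreasing, right-continuous step function $\zeta$ on $[0,S]$ that vanishes on $[0,1/2]$, is positive on $[2,S]$, and takes values in $\{0\}\cup[\kappa/2,\infty)$. Its *flow* is the solution, for $0\le\sigma\le s\le S$, of
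$$
\begin{aligned}
a_i(\sigma)&=\sum_{j,l}\gamma_{ijl}\,x_j(\sigma-)x_l(\sigma-),&
\omega_i(\sigma,s)&=a_i(\sigma)+2\sum_{j,l}\gamma_{ijl}\int_\sigma^sx_j(r)\,dr,\\
\rho_i(\sigma,s)&=\min\Big\{1,\min_{\sigma\le r\le s}\frac{\omega_i(\sigma,r)}{\zeta(r)}\Big\},&
x_i(s)&=\int_0^s\rho_i(\sigma,s)\,d\sigma .
\end{aligned}\tag{2}
$$
These equations define a map $\Phi$ on the functions $x$ with $0\le x_i(s)\le s$ and $x_i(s)-s$ nonincreasing. Since the nonzero values of $\zeta$ are at least $\kappa/2$, we have $|\Phi x-\Phi x'|(s)\le C_S\int_0^s|x-x'|$. Picard iteration therefore gives a unique solution. The flow is *balanced* if
$$\Big|\sum_i\pi_ix_i(s)-\min\{s,1\}\Big|\le S^{-2}\quad\text{for all }s.$$

A *particle* is a triple $(i,\sigma,u)$ with $u\in(0,1)$, and its birth time is $\sigma$. We measure *area* by $d\sigma\,du$ and *mass* by $\pi_i\,d\sigma\,du$. The particle is *alive* at time $s\ge\sigma$ if $u<\rho_i(\sigma,s)$, and *admitted* if it is alive at birth. An admitted particle is *evicted* at the first time $r$ at which it is not alive. At that time $\omega_i(\sigma,r)\le u\zeta(r)$, and $r$ is one of the finitely many jumps of $\zeta$.

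The mass admitted by time $s$ is
$$F(s)=\sum_i\pi_i\int_0^s\rho_i(\sigma,\sigma)\,d\sigma .$$
For $s\ge2$, define
$$\ell(s)=\frac{\zeta(s)}s,\qquad\Lambda(s)=\max_{2\le r\le s}\ell(r),\qquad\delta(s)=\min_i\inf_{1/2\le r\le s}x_i(r).$$
Write $\delta=\delta(S)\le1/2$.

**Lemma 1.** *In a balanced flow, the following hold for $2\le t\le s\le S$ and $\sigma\le s$.*

(I) *$a_i\le C$ and $\omega_i(\sigma,s)\le Cs$. Also $c/\zeta(s)\le F'(s)\le C/\zeta(s)$ almost everywhere.*

(II) *$\rho_i(\sigma,s)\le C/\Lambda(s)$ and $c\le\Lambda(s)\le Cs$.*

(III) *$\delta(s)\ge cs^{-2}$ and $\rho_i(\sigma,s)\ge c\,\delta(s)^2/\zeta(s)$.*

(IV) *The mass evicted in $(t,s]$ differs from $F(s)-F(t)$ by at most $2S^{-2}$.*

*Proof.* (I) Balance gives $x_i\le2/\pi_i$, and hence all the upper bounds. By the symmetry of $\pi_i\gamma_{ijl}$ and Jensen's inequality,
$$\sum_i\pi_ia_i(s)\ge\kappa\sum_j\pi_jx_j(s-)^2\ge\kappa/2 .$$
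Since $a_i(s)/\zeta(s)\le C$, we have $\rho_i(s,s)\ge c\,a_i(s)/\zeta(s)$. The lower bound on $F'$ follows.

(II) Let $r\in[2,s]$. If $\sigma\le r$, then $\rho_i(\sigma,s)\le Cr/\zeta(r)$. If $\sigma>r$, then $\rho_i(\sigma,s)\le C/\zeta(\sigma)\le C/\zeta(r)$. This proves the first bound. Integrating it over $\sigma$ and using balance gives $\Lambda(s)\le Cs$. Also $\Lambda(s)\ge\ell(2)\ge\kappa/4$.

(III) On $[0,1/2]$ we have $x_i(r)=r$. For $\sigma\le1/2$ this gives $\omega_i(\sigma,1/2)=\gamma_i/4$, so $\rho_i(\sigma,s)\ge c/\zeta(s)$. Hence $\delta(s)\ge c/\zeta(s)\ge cs^{-2}$. For $\sigma>1/2$, use $a_i(\sigma)\ge\kappa\delta(s)^2$.

(IV) The change in living mass equals the admitted mass minus the evicted mass. ∎

### A.2 Approximation of the Algorithm by a Flow

Call a family of functions on a fixed box *tame* if it is uniformly bounded and the average oscillation over the cells of a regular grid tends to zero with the mesh, uniformly over the family. Tameness is preserved by Lipschitz combinations, by adding or integrating out a variable, and by passing from $\psi$ to the indicator $I(u<\psi)$ with a new variable $u$. Uniformly bounded functions that are monotone in each variable are tame, since their oscillations telescope along diagonals of the grid. This also holds for functions on $\{\sigma\le s\}$ extended by a constant.

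Each $x_i$ has total variation at most $2S$, so each $a_i$ has total variation at most $C_S$. For $\sigma<\sigma'\le s$, equation (2) gives
$$\rho_i(\sigma',s)\ge\rho_i(\sigma,s)-C_S\big(|a_i(\sigma')-a_i(\sigma)|+\sigma'-\sigma\big).$$
Thus $\rho_i$ becomes monotone in both variables after adding a bounded nondecreasing function of $\sigma$. As $\zeta$ varies, the functions $\rho_i$, their left limits in $s$, and their sections at fixed $s$ therefore form tame families. So do the functions $\sigma\mapsto\rho_i(\sigma,\sigma)$, which have uniformly bounded variation.

Put $\theta=d/S^2$, and let $\nu_e(s)$ be the value of $\tilde n_e$ at time $s$. For functions $\psi_i(\sigma)$, write
$$\langle\psi\rangle=\sum_i\pi_i\int_0^S\rho_i(\sigma,S)\,\psi_i(\sigma)\,d\sigma .$$

**Lemma 2.** *Fix $S>2$. Under APS, w.h.p. $\zeta=z^*/\theta$ is a threshold function with a balanced flow. Moreover:*

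(I) *$A/m=F(S)+o(1)$. Uniformly over $\psi_i$ in any tame family,*
$$\frac1m\sum_i\sum_{e\in\hat K\cap K_i}\psi_i(\sigma_e)=\langle\psi\rangle+o(1).$$

(II) *Uniformly over $e\in\hat K\cap K_i$ and $s\in[\sigma_e,S]$,*
$$p_e(s)=\rho_i(\sigma_e,s)+o(1),\qquad\frac{w_e(s)}\theta=\omega_i(\sigma_e,s)+o(1),\qquad\frac{\nu_e(s)}{n_e}=\frac{s^2}{S^2}+o(1).$$

*Under uniform sampling, (I) and (II) hold with $\rho_i(\sigma,s)=1/\max\{1,s\}$ and $x_i(s)=\min\{s,1\}$.*

*Proof.* **Equidistribution.** Distinct triangles on $e$ share no other edge. For a fixed grid cell, the number of pairs $(g,h)\in\Gamma_e\cap(K_j\times K_l)$ with $(\sigma_g,u_g,\sigma_h,u_h)$ in that cell is thus a sum of $O(d)$ independent bounded variables. By Hoeffding's inequality, it deviates from its mean by $\varepsilon d$ with probability at most $2\exp(-c\varepsilon^2d)$. Since $d/\log N\to\infty$, we may take a union bound over all $e$. Comparing upper and lower Riemann sums gives
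$$\frac1\theta\sum_{(g,h)\in\Gamma_e\cap(K_j\times K_l)}\psi(\sigma_g,u_g,\sigma_h,u_h)=2\gamma_{ijl}\int\psi+o(1),\tag{3}$$
uniformly over $e\in K_i$ and over $\psi$ in any tame family. In the same way,
$$\frac1m\sum_{e\in K_i}\psi(\sigma_e,u_e)=\pi_i\int\psi+o(1).\tag{4}$$
Both integrals are with respect to Lebesgue measure. By uniformity, the member $\psi$ of the family may depend on the run of the algorithm.

**The threshold.** The first discard occurs at time $1+o(1)$. Every triangle completed by then has been detected, so by (3) each present edge of type $i$ has weight $\theta(\gamma_i+o(1))$. Ranks exceed weights, and $\gamma_i\ge\kappa$. Hence $\zeta$ is w.h.p. a threshold function.

**The weights.** Let $Y_e(s)$ indicate that $e$ is stored at time $s$. While $e$ is stored,
$$w_e(s)=\phi+\frac12\sum_{(g,h)\in\Gamma_e}Y_g(\sigma_e-)Y_h(\sigma_e-)+\sum_{(g,h)\in\Gamma_e}Y_g(\sigma_h-)\,I(\sigma_e<\sigma_h\le s).\tag{5}$$
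Use (5) and (1) to define $w_e$ and $p_e$ after $e$ is discarded as well. Ranks never decrease, and ties have probability zero. By induction, every stored rank exceeds $z^*$, whereas a discarded edge has rank at most $z^*$ when it is discarded. Therefore
$$Y_e(s)=I\big(\sigma_e\le s,\ u_e<p_e(s)\big).$$

Let $\alpha(s)$ be the largest value of $|w_e(\sigma_e)/\theta-a_i(\sigma_e)|$ over all $i$ and all $e\in K_i$ with $\sigma_e\le s$. Let $\beta(s)$ be the supremum of the absolute difference between the increments of $w_e/\theta$ and $\omega_i(\sigma_e,\cdot)$ on $[\sigma_e,r]$, over the same edges and $r\le s$. Both functions are nondecreasing and at most $C_S$. For $g\in K_j$,
$$|p_g(s)-\rho_j(\sigma_g,s)|\le(2/\kappa)\big(\alpha(\sigma_g)+\beta(s)\big).$$
Consequently $Y_g(s-)$ lies between the two tame indicators
$$I\Big(\sigma_g<s,\ u_g<\rho_j(\sigma_g,s-)\mp(2/\kappa)\big(\alpha(\sigma_g)+\beta(s)\big)\Big).$$
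Their integrals over $(\sigma_g,u_g)$ differ from $x_j(s-)$ by at most $C_SE(s)$, where $E(s)=\int_0^s\alpha+\beta(s)$. Substituting them in (5) and applying (3) yields
$$\alpha(s)\le C_SE(s)+o(1),\qquad\beta(s)\le C_S\int_0^sE+o(1),$$
uniformly in $s$. Thus $E(s)\le C_S\int_0^sE+o(1)$. Gronwall's inequality gives $E(S)=o(1)$, and hence $\alpha(S)=o(1)$. This proves the first two assertions of (II).

By (4), the size of the reservoir divided by $m$ is now $\sum_i\pi_ix_i(s)+o(1)$. It is also $\min\{s,1\}+o(1)$, so the flow is w.h.p. balanced. Part (I) follows from (4) as well.

**The conditional count.** Lemma 1(II) and (III) give $\rho_j\ge cS^{-6}$. The formula for $\nu_e$ is (5) without $\phi$, with every $Y$ replaced by $Y/p$. Also
$$\int_0^s\!\int_0^1\frac{I(u<\rho_j(\sigma,s-))}{\rho_j(\sigma,s-)}\,du\,d\sigma=s .$$
The same sandwich and (3) therefore give
$$\nu_e(s)/\theta=\gamma_i\sigma_e^2+2\gamma_i\int_{\sigma_e}^sr\,dr+o(1)=\gamma_is^2+o(1).$$
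Since $n_e/\theta=\gamma_iS^2+o(1)$, part (II) follows.

**Uniform sampling.** After the first discard, $p_e(s)$ is the $(m+1)$st smallest $u_g$ among the edges that have arrived. By (4), $p_e(s)=1/\max\{1,s\}+o(1)$ uniformly. The other assertions follow from (3)–(5) as above. ∎

### A.3 Bounds on Eviction

Throughout A.3 and A.4, the flow is balanced and $S\ge S_0$.

**Lemma 3.**

(I) *Let $0\le t<t'<T\le S$. The particles of type $i$ that are born by time $t$, have $u\le U$, and are evicted in $(t',T]$ have area at most*
$$\frac U{2\kappa}\sup_{t'<r\le T}\frac{\zeta(r)}{r-t}.$$

(II) *Let $2\le t\le T\le S$, and suppose $\ell\le\lambda$ on $[t,T]$. The mass born in $(t,4t]$ and evicted by time $T$ is at most $C(\lambda/t)^{1/3}/\ell(t)$.*

*Proof.* (I) Let $\mu>0$ be their area, and let $r$ be the first time at which one of them is evicted. All of them are alive on $[t,r)$, so $x_i\ge\mu$ there. By (2), the evicted particle satisfies $2\kappa\mu(r-t)\le\omega_i(\sigma,r)\le U\zeta(r)$.

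(II) These particles have $u\le U=C/\zeta(t)$, so their mass is at most $C/\ell(t)$. This suffices if $\lambda\ge t$. Otherwise, split $(t,4t]$ into $M=\lceil(t/\lambda)^{1/3}\rceil$ windows of length $\Delta=3t/M$. Extend $\zeta$ by the constant $\zeta(S)$ beyond $S$.

A particle evicted at age at most $2\Delta$ has $a_i(\sigma)/\zeta(\sigma+2\Delta)\le u<a_i(\sigma)/\zeta(\sigma)$. Such particles have mass at most
$$C\int_t^{4t}\Big(\frac1{\zeta(\sigma)}-\frac1{\zeta(\sigma+2\Delta)}\Big)d\sigma\le\frac{2C\Delta}{\zeta(t)}.$$
Any other evicted particle from the window ending at $b$ is evicted at a time $r>b+\Delta$. For such $r\le T$, we have $\zeta(r)/(r-b)\le\lambda(b+\Delta)/\Delta\le3M\lambda$. By (I), each window contributes mass at most $CM\lambda/\zeta(t)$. The total is at most
$$C(t/M+M^2\lambda)/\zeta(t)\le Ct^{2/3}\lambda^{1/3}/\zeta(t).\qquad∎$$

The next lemma shows that $\ell$ cannot fall far below its past maximum.

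**Lemma 4.** *For $2\le s\le S$, we have $\ell(s)\ge c\big(\sqrt{\Lambda(s)}+\delta\Lambda(s)\big)$. In particular, $\ell\ge c$.*

*Proof.* Let $H=\sqrt\Lambda+\delta\Lambda$ and $\varepsilon=\inf_{[2,S]}\ell/H>0$. Choose $T$ with $\ell(T)\le2\varepsilon H(T)$. We may assume that $\varepsilon$ is below a suitably small constant. By Lemma 1(II),
$$\frac\kappa{2T}\le\ell(T)\le C\varepsilon\Lambda(T)\le C\varepsilon T,$$
so $T\ge8$. Since $\zeta$ is nondecreasing, $\ell\le4\ell(T)<\Lambda(T)$ on $[T/4,T]$. Hence $\Lambda$ and $H$ are constant on that interval, and $\ell(T/4)\ge\varepsilon H(T)\ge\ell(T)/2$.

By Lemma 1(I) and (IV), the mass evicted in $(T/2,T]$ is at least $c/\ell(T)$. Here the error $2S^{-2}$ is absorbed because $\ell(T)\le CS$. By Lemma 3(II), particles born after $T/4$ contribute at most $C\varepsilon^{1/3}/\ell(T)$. Particles born by $T/4$ must therefore contribute at least $c/\ell(T)$.

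These older particles are alive at time $T/2$, so they have $u\le C/\Lambda(T)$. Lemma 3(I), with $t=T/4$ and $t'=T/2$, bounds their mass by $C\ell(T)/\Lambda(T)$. Hence $\ell(T)\ge c\sqrt{\Lambda(T)}$.

Moreover, at its eviction each of them has weight at least $2\kappa\delta T/4$ and at most $C\zeta(T)/\Lambda(T)$. Hence $\ell(T)\ge c\delta\Lambda(T)$. Together these give $\ell(T)\ge cH(T)$, so $\varepsilon\ge c$. ∎

Let $2\le t\le T\le S$. Summing Lemma 3(II) over $t,4t,16t,\dots$ and using $\ell\ge c$, we obtain
$$\text{mass born after }t\text{ and evicted by }T\ \le\ C\big(\Lambda(T)/t\big)^{1/3}.\tag{6}$$
By Lemma 1(II), the mass born by $t$ and alive at $T$ is at most $Ct/\Lambda(T)$. Combining these two bounds with balance gives
$$1-\frac{Ct}{\Lambda(T)}\le F(T)-F(t)\le1+C\Big(\frac{\Lambda(T)}t\Big)^{1/3}.\tag{7}$$
The error $S^{-2}$ is absorbed because $c\le\Lambda\le CS$. Finally, Lemmas 1(I) and 4 give
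$$\frac{c\log(T/t)}{\Lambda(T)}\le F(T)-F(t)\le\frac{C\log(T/t)}{\sqrt{\Lambda(t)}+\delta\Lambda(t)}.\tag{8}$$

### A.4 Growth of the Threshold

**Lemma 5.** *We have $\delta\doteq1$. Uniformly for $s\in[\sqrt S,S]$, we have $\ell(s)\doteq\Lambda(s)\doteq\log S$.*

*Proof.* **Step 1: a replacement inequality.** Suppose $4\le2t\le s\le S$ and $\Lambda(2t)<\lambda\le\Lambda(s)$. Let $s_1\in(2t,s]$ be the first time at which $\Lambda\ge\lambda$. The mass admitted in $(t,2t]$ is at least $c/\Lambda(2t)$. Each such particle is evicted before $s_1$, is evicted in $[s_1,s]$, or is alive at $s$.

Bound the first class by (6). Bound the second by Lemma 1(IV), the continuity of $F$, and (8). Bound the third by Lemma 1(II). This gives
$$\frac c{\Lambda(2t)}\le\Big(\frac\lambda t\Big)^{1/3}+\frac{\log s}{\sqrt\lambda+\delta\lambda}+\frac t{\Lambda(s)},\tag{9}$$
where the last term also absorbs $2S^{-2}$.

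**Step 2: $\Lambda(s)\le C(\log s)^{24}$ for $2\le s\le S$.** Suppose that $L=\Lambda(s)\ge B(\log s)^{24}$ for a large constant $B$. Put $t=L^{1/2}$ and $\lambda=L^{1/4}$. Since $L\le Cs$, we have $4\le2t\le s$. By (7), $F(s)-F(2t)\ge1/2$. Then (8) gives $\Lambda(2t)\le C(\log s)^2<\lambda$. Now (9) yields
$$\frac c{(\log s)^2}\le L^{-1/12}+L^{-1/8}\log s+L^{-1/2}\le\frac{CB^{-1/12}}{(\log s)^2},$$
which is false for large $B$.

**Step 3: every type keeps a share of the reservoir.** Let $s$ exceed a large constant. By Step 2, we can choose $R=C(\log s)^{24}$ with $2\Lambda(s)/\kappa\le R\le s/2$. Put $U=c\,\delta(2R)^2/\zeta(2R)$, with $c$ as in Lemma 1(III).

The particles of type $i$ with $\sigma\le R$ and $u<U$ have area $RU$ and are alive at time $2R$. By Lemma 3(I), those evicted by time $s$ have area at most $U\Lambda(s)/\kappa\le RU/2$. Hence $x_i\ge RU/2$ on $[2R,s]$. Applying Step 2 at time $2R$, we obtain
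$$\delta(s)\ge\frac{c\,\delta(2R)^2}{(\log R)^{24}}.$$
Inserting $\delta(2R)\ge cR^{-2}$ gives $\delta(s)\ge(\log s)^{-C}$ for all large $s\le S$. Now take $s=S$ and insert this improved bound for $\delta(2R)$. The result is $\delta\ge(\log\log S)^{-C}$.

**Step 4: the lower bound.** Let $s\ge4$. If $\Lambda(s)\le\sqrt s$, then (7) and (8) with $t=\sqrt s$ and $T=s$ give $c\log s/\Lambda(s)\le C$. So $\Lambda(s)\ge c\log s$ in every case. By Lemma 4 and Step 3, $\ell(s)\ge\log S/(\log\log S)^C$ on $[\sqrt S,S]$.

**Step 5: the upper bound.** Put $L=\Lambda(S)$ and $b=\log\log S$. We know that $c\log S\le L\le C(\log S)^{24}$. Take $t=L/b^{25}$ and $\lambda=L/b^{100}$. Step 2 gives $\Lambda(2t)\le Cb^{24}<\lambda$. Then (9) with $s=S$ gives
$$cb^{-24}\le2b^{-25}+\frac{b^{100}\log S}{\delta L}.$$
Thus $L\le Cb^{124}\log S/\delta$, and Step 3 completes the proof. ∎

### Proof of Theorem 1.

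By Lemma 2, it suffices to work with a balanced flow.

(I) Suppose $2\le t\le T\le S$ and $T\le\exp(t^{1/12})$. Let $T_1$ be the first time in $[t,T]$ at which $\Lambda\ge\sqrt t$, or $T$ if there is none. By (7) and the continuity of $F$, we have $F(T_1)-F(t)\le1+Ct^{-1/6}$. By (8), $F(T)-F(T_1)\le Ct^{1/12-1/4}$. Hence
$$F(T)-F(t)\le1+Ct^{-1/6}.\tag{10}$$

Suppose instead that $t\ge2$ and $\exp(t^3)\le T\le S$. If $\Lambda(T)\ge t^2$, use (7). Otherwise, (8) gives $F(T)-F(t)\ge ct$. In both cases,
$$F(T)-F(t)\ge1-C/t.\tag{11}$$

Starting from $S$, iterate $T\mapsto(\log T)^{12}$ in (10) and $T\mapsto(\log T)^{1/3}$ in (11). Stop on reaching a value below a large constant $s_0$. Each step at least halves $T$, so the error terms have bounded sum. Also $0\le F\le s_0$ on $[0,s_0]$.

It remains to count the steps. In the variable $y=\log T$, the maps are $y\mapsto12\log y$ and $y\mapsto\frac13\log y$. By induction, their $j$th iterates lie between $\frac16\log^{(j)}y$ and $24\log^{(j)}y$ as long as $\log^{(j-1)}y\ge36$. Both iterations therefore take $\log^*S+O(1)$ steps, and $F(S)=\log^*S+O(1)$.

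(II) By Lemmas 1(I) and 5, $F(S)-F(S/2)\doteq1/\log S$. By (6), the evicted part of this mass is at most $C(\Lambda(S)/S)^{1/3}$, which is negligible in comparison. The second half of the stream differs from $\{e:\sigma_e>S/2\}$ in $o(m)$ edges. Apply Lemma 2(I).

(III) We have $z^*=\theta S\ell(S)$. Apply Lemma 5. ∎

### Proof of Theorem 2.

Let $\nu_L=\sum_{J\le L}q_J/P_J$. Expanding $\hat n_e^2$ gives the exact identities
$$\hat n_e=\sum_L\frac{\nu_L-\nu_{L-1}}{q_L},\qquad Q_e:=\hat n_e^2-V_e=\hat n_e+2\sum_L\frac{\nu_{L-1}(\nu_L-\nu_{L-1})}{q_L}.$$
By the proof of Lemma 2, w.h.p. all inverse probabilities are at most $C_S$. Hence $Q_e$ differs from $\sum_L(\nu_L^2-\nu_{L-1}^2)/q_L$ by at most $C_Sn_e$.

This last sum and $\hat n_e$ are Stieltjes integrals of one bounded monotone function against $\nu_e^2$ and $\nu_e$, respectively. The integrand is $1$ at time $\sigma_e$ and $1/p_e(s-)$ afterwards. By Lemma 2(II), $\nu_e(S\sqrt y)/n_e=y+o(1)$ uniformly for $S\sqrt y\ge\sigma_e$. Integration by parts gives
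$$\frac{\hat n_e}{n_e}=\int_0^1\xi_e(y)\,dy+o(1),\qquad\frac{Q_e}{n_e^2}=\int_0^12y\,\xi_e(y)\,dy+o(1).$$
This proves (I). It also shows that $Q_e/(n_e\hat n_e)=\Psi(\xi_e)+o(1)$.

Under either rule, $\omega_i(\sigma,S)\le CS$. Hence w.h.p. $w_e\le Cn_e/S$, while $\hat n_e\ge(1-o(1))n_e$. In particular $\hat n_e>w_e$, and the definition of $\eta_e$ becomes
$$\eta_e=\max\Big\{w_e,\ \frac{Q_e+D_e-w_e\hat n_e}{\hat n_e-w_e}\Big\}.$$
At most $w_e$ triangles containing $e$ are detected, so $0\le D_e\le w_e\hat n_e$. Dividing the numerator and denominator by $\hat n_e$ gives (II). ∎

### Proof of Theorem 3.

Define $\xi_{i,\sigma}$ as $\xi_e$ was defined, with $\rho_i(\sigma,\cdot)$ in place of $p_e$. Its integrals against $1$ and $2y$ are tame functions of $\sigma$. Lemma 2 and Theorem 2 therefore give
$$\mathcal E(\hat n)=\Big\langle\Big(\int\xi-1\Big)^2\Big\rangle+o(1),\qquad\mathcal E(\eta)=\big\langle(\Psi(\xi)-1)^2\big\rangle+O(1/S)+o(1).$$
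Write $\tau=\sigma/S$.

(I) Under uniform sampling, $\langle\cdot\rangle$ is the uniform average over $\tau\in[0,1]$. For $\tau\ge1/S$,
$$\int\xi=\tau^2+\tfrac23S(1-\tau^3),\qquad\int2y\,\xi=\tau^4+\tfrac45S(1-\tau^5).$$
Since $\xi\le S$ and $\Psi\le2$, bounded convergence gives both limits. The first is $\frac49\int_0^1(1-\tau^3)^2d\tau=\frac27$.

(II) *Lower bounds.* As in the proof of Theorem 1(II), the particles born in $(S/4,S/2]$ and alive at time $S$ have mass $\doteq1/\log S$. For these particles, $\xi=1$ on $[0,\tau^2)$ and $\xi\ge c\,\zeta(S/4)$ on $[\tau^2,1]$. Thus $\int\xi\ge c\,\zeta(S/4)\doteq S\log S$, which gives the lower bound on $\mathcal E(\hat n)$.

Since $\xi$ is nondecreasing, Chebyshev's integral inequality on $[\tau^2,1]$ gives
$$\Psi(\xi)\ge(1+\tau^2)\frac{\int_{\tau^2}^1\xi}{\int_0^1\xi}\ge\frac{17}{16}\Big(1-\frac CS\Big)\ge\frac{33}{32}.$$
This gives the lower bound on $\mathcal E(\eta)$.

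*Upper bound for $\hat n$.* We have $1\le\int\xi\le1/\rho_i(\sigma,S)$. By Lemmas 1(III) and 5,
$$\Big\langle\Big(\int\xi-1\Big)^2\Big\rangle\le\sum_i\pi_i\int_0^S\frac{d\sigma}{\rho_i(\sigma,S)}\le\frac{CS\zeta(S)}{\delta^2}\doteq S^2\log S.$$

*Upper bound for $\eta$.* Put $\varepsilon=\int_0^1(1-\xi(y)/\xi(1))\,dy$. Then
$$\Psi(\xi)-1=\frac{\int(1-2y)(\xi(1)-\xi(y))\,dy}{\int\xi}\le\frac\varepsilon{1-\varepsilon}.$$
Since also $0\le\Psi-1\le1$, we get $(\Psi-1)^2\le2\varepsilon$.

Fix $y\ge1/S$ and let $r=S\sqrt y\ge\sqrt S$. The quantity $\rho_i(\sigma,S)(1-\xi(y)/\xi(1))$ is at most $\rho_i(\sigma,S)$ when $\sigma>r$, and at most $\rho_i(\sigma,r)-\rho_i(\sigma,S)$ when $\sigma\le r$. Hence $\langle1-\xi(y)/\xi(1)\rangle$ is at most the mass admitted in $(r,S]$ plus the mass evicted in $(r,S]$. By Lemma 1(I) and (IV), this is at most
$$\frac{C\log(1/y)}{\inf_{[\sqrt S,S]}\ell}+2S^{-2}.$$
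The range $y<1/S$ contributes $O(1/S)$. Integrating over $y$ and applying Lemma 5 gives $\langle(\Psi-1)^2\rangle\le(\log\log S)^C/\log S$. ∎

### Proof of Theorem 4.

Since $\tilde n_e=\nu_e(S)$, this is the last assertion of Lemma 2(II) at $s=S$. ∎
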